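# Optimal Communication for Federated Nonconvex–PL Minimax Optimization: Client Similarity and Dual Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. showed that federated minimax problems with a Polyak–Łojasiewicz (PL) dual can be solved with $O(\kappa^3N^{-1}\varepsilon^{-3})$ samples per client and $O(\kappa^2\varepsilon^{-2})$ communication rounds. Later work reached $O(\kappa\varepsilon^{-2})$ rounds, and a recent lower bound shows that the factor $\kappa$ is necessary in the worst case. We determine when this factor can be reduced. Let $\delta$ measure the second-order dissimilarity of the clients, and let $\lambda\in[\mu,L]$ bound the upward dual curvature near the maximizers. Every smooth problem has such parameters. For small $\varepsilon$, we prove that the optimal number of rounds for zero-respecting algorithms is
$$\Theta\big(\kappa\Delta\min\{\delta,\sqrt{\delta\lambda}\}\,\varepsilon^{-2}\big).$$
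Our algorithms attain this bound with the optimal leading sample complexity $O(\kappa^{3/2}N^{-1}\varepsilon^{-3})$ and without bounded gradient heterogeneity. In particular, if the dual Hessian is uniformly continuous in the dual variable, then $O(\sqrt\kappa\,\varepsilon^{-2})$ rounds suffice, as in the strongly concave case.

## 1 Introduction

Adversarial training, robust learning and AUROC maximization lead to nonconvex minimax problems. When the data are held by $N$ clients, the problem is
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\Big\{F(x,y)=\frac1N\sum_{i=1}^N f_i(x,y)\Big\},\qquad f_i(x,y)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,y;\xi). \tag{1}$$
We consider $L$-smooth objectives that are nonconvex in $x$ and either $\mu$-PL (NC-PL) or $\mu$-strongly concave (NC-SC) in $y$. Put $\kappa=L/\mu$ and $\Phi(x)=\max_yF(x,y)$. The goal is a point with $\mathbb E\|\nabla\Phi(x)\|^2\le\varepsilon^2$.

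The main NC-PL theorem of Wu, Sun, Hu, Zhang and Huang [1] gives $O(\kappa^3N^{-1}\varepsilon^{-3})$ samples per client and $O(\kappa^2\varepsilon^{-2})$ rounds. Shen et al. [3] reduced the rounds to $O(\kappa\varepsilon^{-2})$, with $\varepsilon^{-4}$ sample dependence. A single machine also needs order $\kappa\varepsilon^{-2}$ exact gradients [5, 6], so this round bound shows no benefit from local steps. It also exceeds the strongly concave rate by $\sqrt\kappa$. This leaves a question:

> **When can a federated NC-PL problem be solved in fewer than $\kappa\varepsilon^{-2}$ rounds, and how many rounds are then necessary?**

We answer it in terms of $\delta\le 2L$ and $\lambda\le L$ (Definition 3.3). The contributions are as follows.

1. **NC-PL with local steps.** FedLoc needs $O(\kappa\delta\Delta\varepsilon^{-2})$ rounds. It requires only a subset of the assumptions used in [1] and improves both bounds of that paper.
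2. **NC-PL with acceleration.** For $\delta\ge\lambda$, FedAcc needs $O(\kappa\sqrt{\delta\lambda}\,\Delta\varepsilon^{-2})$ rounds with the same leading sample complexity. A Lipschitz dual Hessian permits $\lambda=\mu$. This gives $O(\sqrt\kappa\,\varepsilon^{-2})$ rounds without concavity or client similarity.
3. **NC-SC.** The optimal round complexity is $\Theta(L\Delta\varepsilon^{-2}\min\{\delta/\mu,\sqrt{\delta/\mu}\})$.
4. **Lower bound.** The dependence on $(\delta,\lambda)$ is optimal up to an absolute constant, even with unlimited exact local gradients.

## 2 Related Works

### 2.1 Single-Machine Minimax

**NC-SC setting.** The deterministic complexity is $\sqrt\kappa\,\varepsilon^{-2}$ up to logarithms [7, 8]. Under mean-square smoothness, the high-accuracy sample complexity is $\kappa^{3/2}\varepsilon^{-3}$. See [9] for the lower bound, and [10] for an upper bound in terms of the Moreau envelope.

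**NC-PL setting.** Smoothed gradient descent ascent [4] needs $O(\kappa\varepsilon^{-2})$ gradients [5], and Pan and Li [6] proved that this is optimal. Khan and Xu [11] combine smoothing with variance reduction. Methods that query a jointly Lipschitz Hessian are studied in [12]. For minimization, momentum accelerates locally on sufficiently differentiable PL functions [13, 14].

**Table 1.** Leading terms as $\varepsilon\to0$, with $L\Delta$ and $\sigma$ treated as constants. The results of [2, 3] do not need mean-square smoothness.

| Type | Algorithm | Samples per client | Rounds |
|---|---|---|---|
| NC-PL | Local SGDA [2] | $\kappa^4N^{-1}\varepsilon^{-4}$ | $\kappa^3\varepsilon^{-3}$ |
| NC-PL | FedSGDA-M [1] | $\kappa^3N^{-1}\varepsilon^{-3}$ | $\kappa^2\varepsilon^{-2}$ |
| NC-PL | FESS-GDA [3] | $\kappa^2N^{-1}\varepsilon^{-4}$ | $\kappa\varepsilon^{-2}$ |
| NC-PL | This paper | $\kappa^{3/2}N^{-1}\varepsilon^{-3}$ | $\Theta(\mu^{-1}\min\{\delta,\sqrt{\delta\lambda}\}\varepsilon^{-2})$ |
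| NC-PL, Lipschitz dual Hessian | This paper | $\kappa^{3/2}N^{-1}\varepsilon^{-3}$ | $\sqrt{\delta/\mu}\,\varepsilon^{-2}\lesssim\sqrt\kappa\,\varepsilon^{-2}$ |
| NC-SC | This paper | $\kappa^{3/2}N^{-1}\varepsilon^{-3}$ | $\Theta(\min\{\delta/\mu,\sqrt{\delta/\mu}\}\varepsilon^{-2})$ |

### 2.2 Distributed/Federated Minimax

The closest federated results are in Table 1. Second-order similarity is known to save communication in convex minimization [15, 16], nonconvex minimization [17, 18] and convex–concave problems [19].

**Relation to Existing Works.** Our algorithms use the proximal anchor of [4, 5], the estimator of [20], and local steps on one client as in [17, 18]. The accelerated phase combines the partial conjugation of Kovalev and Gasnikov [21] with inexact proximal acceleration [22, 16]. The fact that a smooth PL function has almost the right curvature near its optimizers also underlies [13, 14]. The new step is to turn this local property into a global rate when the maximizers move and gradient noise can take the iterates out of the region of small curvature.

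The lower bound builds on the chains of [25, 7, 8], the gated PL chain and perspective scaling of [6], the lifting of [9], and the splitting of [15]. Its new part stretches each link into a long concave block while preserving the PL constant, the curvature bound and bounded heterogeneity.

## 3 Algorithms and Convergence Analysis

**Notation.** Write $u=(x,y)$ and $J(x,y)=(x,-y)$. Subscripts $x,y$ denote the two blocks of a vector. The letters $c,C$ and the notation $O(\cdot)$ denote absolute constants, and $\tilde O$ hides powers of $\log(2\kappa N)$. The symbol $\nabla f_i(u;\mathcal B)$ is an average over a fresh batch $\mathcal B$. In one round, each client exchanges $O(1)$ vectors with the server. Sample bounds apply to every client.

**Assumption 3.1.** Stochastic gradients are unbiased, have variance at most $\sigma^2$, and satisfy
$$\mathbb E\|\nabla f_i(u;\xi)-\nabla f_i(u';\xi)\|^2\le L^2\|u-u'\|^2.$$

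This mean-square form of smoothness is the one used in the proofs of [1].

**Assumption 3.2.** For every $x$, the set $Y^*(x)=\arg\max_yF(x,y)$ is nonempty. For some $0<\mu\le L$,
$$\|\nabla_yF(x,y)\|^2\ge2\mu(\Phi(x)-F(x,y))\quad\text{for all }x,y.$$
The initial point satisfies $[\Phi(x_{\rm in})-\inf\Phi]+[\Phi(x_{\rm in})-F(u_{\rm in})]\le\Delta$.

**Definition 3.3.** A number $\delta\in(0,2L]$ is a *dissimilarity bound* if $\nabla(f_1-F)$ is $\delta$-Lipschitz. A pair $\lambda\in[\mu,L]$, $G\in(0,\infty]$ is a *curvature bound* if, for every $x$, the function $F(x,\cdot)-\frac\lambda2\|\cdot\|^2$ is concave on each convex set on which $\|\nabla_yF(x,\cdot)\|\le G$.

The choices $\delta=2L$ and $(\lambda,G)=(L,\infty)$ are always valid. Define
$$R^*=\frac{\kappa\Delta}{\varepsilon^2}\min\{\delta,\sqrt{\delta\lambda}\},\qquad R_0=\Big(1+\frac\delta\mu\Big)\log2\kappa,$$
$$S^*=\frac{\kappa^{3/2}L\Delta\sigma}{N\varepsilon^3},\qquad S_0=\kappa^2\Big(1+\frac{\sigma^2}{N\varepsilon^2}\Big)\log2\kappa.$$

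### 3.1 Nonconvex-PL (NC-PL) Problems: Local Steps

Set $p=320L$. The algorithms keep an anchor $z$ and work with
$$K_z(u)=F(u)+\tfrac p2\|x-z\|^2.$$
They run in stages. A stage repeats a *phase*, which updates $(u,z)$, and maintains an estimate $m$ of $\nabla F(u)$.

**Algorithm 1 (Stage).** The inputs are $(u,z)$, a phase with scale $\nu$, a count $T$ and a tolerance $\eta$.

1. Set $\alpha=\min\{1,\max\{1/T,L\eta/(\nu\sigma)\}\}$, with $\alpha=1$ if $\sigma=0$. Set
$$b=\Big\lceil\frac2N\max\Big\{\frac{L^2}{\alpha\nu^2},\frac{\alpha\sigma^2}{\eta^2}\Big\}\Big\rceil,\qquad B=1+\Big\lfloor\frac{\sigma^2}{N\eta^2}\Big\rfloor.$$
2. Set $m=\frac1N\sum_i\nabla f_i(u;\mathcal B_i)$ with $|\mathcal B_i|=B$.
3. Until $T$ *counted* phases are complete, compute $(u',z')=\mathrm{Phase}(u,z,m)$, update
$$m\leftarrow(1-\alpha)m+\frac1N\sum_i[\nabla f_i(u';\mathcal B_i)-(1-\alpha)\nabla f_i(u;\mathcal B_i)],\qquad|\mathcal B_i|=b,$$
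and set $(u,z)\leftarrow(u',z')$.
4. Return a uniformly random pair among those *recorded* by the phases.

**Algorithm 2 (Local phase).** The scale is $\nu=\delta$, and the phase is always counted. Let $Q=\lfloor2L/\delta\rfloor$. From the input $(u_0,z_0,m_0)$, for $j=0,\dots,Q-1$, client 1 records $(u_j,z_j)$ and sets
$$v_j=m_j+(p(x_j-z_j),0),\qquad u_{j+1}=u_j-Jv_j/p,\qquad z_{j+1}=z_j+\beta(x_{j+1}-z_j),$$
$$m_{j+1}=m_j+\nabla f_1(u_{j+1};\mathcal B_j)-\nabla f_1(u_j;\mathcal B_j),\qquad|\mathcal B_j|=Q.$$
It returns $(u_Q,z_Q)$.

The routine **Refine** runs $1+\lceil\log_2\kappa\rceil$ consecutive stages of local phases. It uses $\beta=0$, $\delta'=\max\{\delta,\mu\}$ in place of $\delta$, $T=\lceil5120\delta'/\mu\rceil$ and $\eta=\varepsilon/\kappa$.

**FedLoc** first raises $\delta$ to $\varepsilon^2/(\kappa\Delta)$ if it is smaller. It then takes three steps:

1. Apply Refine to $(u_{\rm in},x_{\rm in})$.
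2. Run one stage of local phases with $\beta=\mu/(250p)$, $T=\lceil\kappa\delta\Delta/\varepsilon^2\rceil$ and $\eta=\varepsilon/\sqrt\kappa$.
3. Apply Refine and output its $x$-component.

**Theorem 3.4.** Suppose Assumptions 3.1 and 3.2 hold and $\varepsilon^2\le L\Delta$. FedLoc, run with accuracy $c\varepsilon$, returns $x$ with $\mathbb E\|\nabla\Phi(x)\|^2\le\varepsilon^2$ using
$$O\Big(\frac{\kappa\delta\Delta}{\varepsilon^2}+R_0\Big)\text{ rounds}\qquad\text{and}\qquad O\Big(S^*+\frac{\kappa L^2\Delta}{\delta\varepsilon^2}+S_0\Big)\text{ samples}.$$

**Remark 3.5 (Complexity).** With $\delta=2L$, the leading terms improve on [1] by $\kappa^{3/2}$ in samples and by $\kappa$ in rounds. The total $NS^*$ matches the high-accuracy lower bound of [9, Theorem 5.1]. A smaller $\delta$ improves the round bound of [3] by a factor of order $L/\delta$. For identical clients and small $\varepsilon$, we may take $\delta=NL\varepsilon/(\sqrt\kappa\sigma)$. The leading sample term is then unchanged, and the leading round term is only $N\sqrt\kappa L\Delta/(\sigma\varepsilon)$.

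### 3.2 Nonconvex-PL (NC-PL) Problems: Acceleration

Suppose $\delta\ge\lambda$. With the absolute constant $c_*$ of Lemma C.3, set
$$q=L/\lambda,\quad\gamma=16\delta,\quad\nu=c_*\lambda/2,\quad\beta=\frac{c_*\mu}{122\lambda},\quad G_1=\eta\sqrt{32p/\nu},$$
$$A_k=\frac{k(k+1)}{16\gamma},\quad\theta_k=A_k-A_{k-1},\quad n=\min\{k:A_k\ge8/\lambda\},\quad\mathsf D(x,y)=(px,-2\lambda y).$$

**Algorithm 3 (Accelerated phase).** The input is $(u_0,z,m)$ and the scale is $\nu$.

1. Let $v=m+(p(x_0-z),0)$. If $\|v\|>G_1$, return $(u_0-Jv/p,z)$ without counting the phase.
2. Otherwise count the phase and record $(u_0,z)$. Set $s_0=w_0=u_0$, and define $H$, up to a constant, by
$$\nabla H(u)=v+\nabla F(u)-\nabla F(u_0)+\mathsf D(u-u_0).$$
3. For $k=1,\dots,n$:
   - Set $a_k=(A_{k-1}s_{k-1}+\theta_kw_{k-1})/A_k$. The server estimates $h_k\approx\nabla H(a_k)$.
   - Define $S_k$ by $\nabla S_k(u)=h_k+\nabla f_1(u)-\nabla f_1(a_k)+(\mathsf D-\gamma I)(u-a_k)$.
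   - Client 1 starts at $o=a_k$ and repeatedly estimates $t\approx\nabla S_k(o)$. It stops if $\|t\|\le\frac\delta2\|o-a_k\|$, and otherwise sets $o\leftarrow o-Jt/p$. It takes at most $\lceil C(L/\delta)\log(4L/\delta)\rceil$ steps. The last point is $u_k$.
   - The server estimates $\tilde g_k\approx\nabla H(u_k)$ and sets $s_k=u_k-(\tilde g_{k,x}/(4\gamma),0)$ and $w_k=w_{k-1}+\theta_k\tilde g_k$.
4. Let $u'=u_n$ if $\|u_n-u_0\|\le2\|v\|/\lambda$, and $u'=u_0$ otherwise. Return $(u',z+\beta(x'-z))$.

The estimates involve only gradient differences, which the clients compute by Lemma A.5. Their accuracy is chosen so that the following holds throughout the phase with probability at least $1-\pi$, where $\pi=cq^{-3}$:
$$\text{server error at }u\ \le\ \frac{\lambda\sqrt{\lambda/\gamma}}{5184}\|u-u_0\|,\qquad\text{local error at }o\ \le\ \frac\delta{16}\|o-a_k\|. \tag{2}$$

**FedAcc** is FedLoc with step 2 replaced by a stage of accelerated phases, with $T=\lceil\kappa\lambda\Delta/\varepsilon^2\rceil$ and $\eta=\varepsilon/\sqrt\kappa$.

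**Theorem 3.6.** Suppose Assumptions 3.1 and 3.2 hold, $\delta\ge\lambda$, and
$$\varepsilon\le\min\{\sqrt{L\Delta},\ G\sqrt\kappa(\lambda/L)^2\}.$$
FedAcc, run with accuracy $c\varepsilon$, returns $x$ with $\mathbb E\|\nabla\Phi(x)\|^2\le\varepsilon^2$. In expectation it uses
$$O\Big(\frac{\kappa\sqrt{\delta\lambda}\,\Delta}{\varepsilon^2}+R_0\Big)\text{ rounds}\qquad\text{and}\qquad O(S^*+S_0)+\tilde O\big((L/\lambda)^3R^*\big)\text{ samples}.$$

**Corollary 3.7.** In addition to Assumptions 3.1 and 3.2, suppose that
$$\|\nabla^2_{yy}F(x,y)-\nabla^2_{yy}F(x,y')\|\le\mu\qquad\text{for all }x\text{ and }\|y-y'\|\le r_0.$$
For example, $r_0=\mu/\rho$ works if this Hessian is $\rho$-Lipschitz in $y$. For $\varepsilon\le\min\{\sqrt{L\Delta},\mu r_0\kappa^{-3/2}\}$, it suffices to use
$$O\big(\sqrt{\delta/\mu}\,L\Delta\varepsilon^{-2}+R_0\big)\le O\big(\sqrt\kappa\,L\Delta\varepsilon^{-2}+\kappa\log2\kappa\big)$$
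rounds in expectation, with leading sample term $O(S^*)$.

*Proof.* If $\|\nabla_yF\|\le\mu r_0$, Lemma A.1 gives a maximizer within distance $r_0$. The Hessian there is negative semidefinite, so $(\mu,\mu r_0)$ is a curvature bound. Apply Theorem 3.6 if $\delta\ge\mu$, and Theorem 3.4 otherwise. ∎

**Remark 3.8 (Complexity).** On one machine with exact gradients, take $\delta=L$. No batching is needed, and each round costs $O(1)$ gradients. Continuity of the dual Hessian therefore lowers the complexity $\Theta(\kappa\varepsilon^{-2})$ of [5, 6] to $O(\sqrt\kappa\,\varepsilon^{-2})$ for small $\varepsilon$. The algorithm never evaluates a Hessian.

### 3.3 Nonconvex-Strongly-Concave (NC-SC) Problems

If $F(x,\cdot)$ is $\mu$-strongly concave, it is $\mu$-PL and $(\mu,\infty)$ is a curvature bound. For all $\varepsilon^2\le L\Delta$, the two theorems give
$$O\big(L\Delta\varepsilon^{-2}\min\{\delta/\mu,\sqrt{\delta/\mu}\}+R_0\big)$$
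rounds. The individual $f_i$ need not be concave.

### 3.4 Lower Bound

A federated algorithm is *zero-respecting* if it starts at the origin and obeys two rules. First, a client's queries are supported on coordinates that were nonzero in one of its own earlier gradients, or in any client's gradient from an earlier round. Second, the output is supported on coordinates that were nonzero in some gradient. Randomization, unlimited local queries and unlimited messages are allowed. FedLoc and FedAcc are zero-respecting.

**Theorem 3.9.** Let $N\ge2$, $\kappa\ge C$, $0<\delta\le2L$, $\mu\le\lambda\le L$ and $\varepsilon^2\le c\Delta\min\{L,\kappa\delta\}$. There is an instance satisfying Assumptions 3.1 and 3.2 with $\sigma=0$, with curvature bound $(\lambda,\infty)$, and with every $f_i-F$ being $\delta$-smooth, such that the following holds. Every zero-respecting algorithm with $\mathbb E\|\nabla\Phi(x)\|^2\le\varepsilon^2$ uses at least $cR^*$ rounds in expectation. Moreover:

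- If $\lambda\ge C\mu$, then $\|\nabla f_i-\nabla F\|^2\le\delta\Delta$ everywhere.
- If $\lambda=\mu$, the instance is $\mu$-strongly concave in $y$. If also $\delta\ge C\mu$, its dual Hessian is constant.

**Remark 3.10 (Complexity).** Theorems 3.4, 3.6 and 3.9 show that the optimal round complexity is $\Theta(R^*)$ for small $\varepsilon$. By the first item, for $\lambda\ge C\mu$ the bounded heterogeneity assumption of [1] does not help when $\zeta^2\ge\delta\Delta$. By the second, Section 3.3 is tight, and so is Corollary 3.7 when $\delta\ge C\mu$.

**Limitation.** If $\delta$ and $\lambda$ are both of order $L$, our round bound has the same order as that of [3], which Theorem 3.9 shows is unavoidable. The algorithms need the problem parameters and full participation. We have not optimized constants or lower-order terms, and we report no experiments. The nonconvex–concave theorem of [1] is not addressed.

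## 4 Conclusion

The high-accuracy communication cost of federated NC-PL optimization is governed by client dissimilarity and by the dual curvature near the maximizers. We gave matching bounds in both parameters and attained them with the optimal leading sample complexity. With a uniformly continuous dual Hessian, PL problems can be solved at the strongly concave rate.

## A Preliminary Results

**Lemma A.1** ([23, 24]). The function $\Phi$ is $2\kappa L$-smooth, and $\nabla\Phi(x)=\nabla_xF(x,y^*)$ for every $y^*\in Y^*(x)$. Moreover,
$$\tfrac\mu2\operatorname{dist}(y,Y^*(x))^2\le\Phi(x)-F(x,y),\qquad\operatorname{dist}(y,Y^*(x))\le\|\nabla_yF(x,y)\|/\mu.$$

Call a function $S$ *admissible* if $S-\frac p2\|x\|^2$ is $p/8$-smooth. Such a function is $9p/8$-smooth and $7p/8$-strongly convex in $x$. Define its merit function by
$$M_S(u)=-S(u)+\|\nabla_xS(u)\|^2/p.$$

**Lemma A.2.** Let $S$ be admissible and $g=\nabla S(u)$. For all $x'$, $u'$ and $v$,
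$$S(x',y)+M_S(u)\ge\frac{\|g_x\|^2}{4p}+\frac p{10}\|x'-x\|^2, \tag{3}$$
$$M_S(u')\le M_S(u)+4\|g\|\|u'-u\|+2p\|u'-u\|^2, \tag{4}$$
$$M_S(u-Jv/p)\le M_S(u)-\frac{\|g\|^2}{4p}+\frac{2\|v-g\|^2}p. \tag{5}$$

*Proof.* For (3), use strong convexity and $\langle g_x,d\rangle\ge-\frac3{4p}\|g_x\|^2-\frac p3\|d\|^2$. For (4), apply $9p/8$-smoothness to both terms of $M_S$. This gives the coefficients $13/4$ and $117p/64$.

For (5), put $e=v-g$ and $u^+=u-Jv/p$. Admissibility gives
$$p[S(u)-S(u^+)]\le\langle g_x,v_x\rangle-\langle g_y,v_y\rangle-\tfrac12\|v_x\|^2+\tfrac1{16}\|v\|^2$$
and $\|\nabla_xS(u^+)\|\le\|e_x\|+\|v\|/8$. We also have
$$\langle g_x,v_x\rangle-\tfrac12\|v_x\|^2-\|g_x\|^2=-\tfrac12\|g_x\|^2-\tfrac12\|e_x\|^2,\qquad-\langle g_y,v_y\rangle\le-\tfrac12\|g_y\|^2+\tfrac12\|e_y\|^2.$$
Hence $p[M_S(u^+)-M_S(u)]\le-\frac12\|g\|^2+\frac32\|e\|^2+\frac3{32}\|v\|^2$. Finish with $\|v\|^2\le2\|g\|^2+2\|e\|^2$. ∎

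**Lemma A.3.** Let $S$ be admissible and $b$-strongly concave in $y$ on a product $\mathcal Z$ of two closed balls, where $0<b\le p/5$. Suppose the closed ball of radius $\|\nabla S(u^\circ)\|/b$ about some $u^\circ$ lies in the interior of $\mathcal Z$. Then this ball contains a point $\bar u$ with $\nabla S(\bar u)=0$, and
$$\frac b2\|u-\bar u\|^2\le M_S(u)-M_S(\bar u)\le\frac{\|\nabla S(u)\|^2}{2b}\qquad(u\in\mathcal Z). \tag{6}$$

*Proof.* Let $\bar u$ be the saddle point on $\mathcal Z$. Strong monotonicity of $J\nabla S$ gives $b\|u^\circ-\bar u\|^2\le\langle J\nabla S(u^\circ),u^\circ-\bar u\rangle$. So $\bar u$ is interior and stationary, and $M_S(\bar u)=-S(\bar u)$. The left inequality follows from (3) and $S(\bar u)\ge S(\bar x,y)+\frac b2\|y-\bar y\|^2$. The right one follows from $S(\bar u)\le S(x,\bar y)\le S(u)+\|\nabla_yS(u)\|^2/(2b)$. ∎

Let $P(z)=\min_x\{\Phi(x)+\frac p2\|x-z\|^2\}$, with minimizer $x_z$. Define
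$$W(u,z)=P(z)+M_{K_z}(u),\qquad V=P(z)-\inf\Phi+W,\qquad\mathcal G=p\|z-x_z\|^2+W.$$

**Lemma A.4.** With $g=\nabla K_z(u)$ and $0\le\beta\le1/6$,
$$\frac{\|g_x\|^2}{4p}+\frac p{10}\|x-x_z\|^2\le W(u,z)\le\frac{\|g\|^2}{2\mu}, \tag{7}$$
$$V(u,z+\beta(x-z))\le V(u,z)-\frac{\beta p}4\|z-x_z\|^2+61\beta W(u,z). \tag{8}$$

*Proof.* The left side of (7) follows from (3) and $P(z)\ge K_z(x_z,y)$. The right side follows from $P(z)-K_z(u)\le\Phi(x)-F(u)$ and the PL inequality.

Put $s=x-z$. Testing $x_z$ in the definition of $P(z+\beta s)$ gives
$$P(z+\beta s)-P(z)\le-p\beta\|s\|^2+p\beta\langle x-x_z,s\rangle+\tfrac p2\beta^2\|s\|^2.$$
The change in $M_{K_z}(u)$ is exactly $p\beta\|s\|^2+\frac p2\beta^2\|s\|^2-2\beta\langle g_x,s\rangle$. By (7), $\|p(x-x_z)-g_x\|\le\sqrt{14pW}$. Thus $V$ changes by at most
$$-\tfrac34p\beta\|s\|^2+2\beta\sqrt{14pW}\,\|s\|\le-\tfrac12p\beta\|s\|^2+56\beta W.$$
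Finally, (7) gives $\frac p2\|s\|^2\ge\frac p4\|z-x_z\|^2-5W$. ∎

**Lemma A.5** (median selection [26]). Client $i$ can estimate $\nabla f_i(u)-\nabla f_i(u')$ to within $\omega\|u-u'\|$, with failure probability $\pi'$, from $O((1+L^2/\omega^2)\log(2/\pi'))$ samples.

*Proof.* By Chebyshev's inequality, a mean of $O(1+L^2/\omega^2)$ sampled differences has error at most $\omega\|u-u'\|/3$ with probability $0.9$. Take $O(\log(2/\pi'))$ such means. By Hoeffding's inequality, a majority have this accuracy with probability $1-\pi'$. Return the mean that is the center of the smallest ball containing a majority of the means. That ball has radius at most $2\omega\|u-u'\|/3$ and contains an accurate mean. ∎

## B FedLoc in the NC-PL Setting

### B.1 Important Conclusions

Write $e=m-\nabla F(u)$. We show that each phase satisfies, conditionally on its input,
$$\mathbb E\big[V(u',z')+\nu\|u'-u\|^2+\mathcal P\big]\le V(u,z)+\|e\|^2/\nu \tag{9}$$
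for a progress term $\mathcal P\ge0$.

**Lemma B.1.** Suppose (9) holds for all phases of a stage, with $\mathcal P=2\eta^2/\nu$ for the uncounted ones. Let $U$ be the number of uncounted phases and $V_0$ the initial value of $V$. Then
$$\mathbb E\Big[\sum_{\rm counted}\mathcal P+U\eta^2/\nu\Big]\le V_0+2T\eta^2/\nu. \tag{10}$$
If $z$ is fixed, $V_0$ can be replaced by $W_0$. Moreover,
$$B+Tb=O\Big(\frac{TL^2}{\nu^2}+\frac{TL\sigma}{N\nu\eta}+\frac{\sigma^2}{N\eta^2}\Big). \tag{11}$$

*Proof.* Given $u'$, the new error is $(1-\alpha)e$ plus a centered term. Therefore
$$\mathbb E\|e'\|^2\le(1-\alpha)\|e\|^2+\frac{2\alpha^2\sigma^2+2L^2\|u'-u\|^2}{Nb}.$$
Let $\Psi=V+\|e\|^2/(\alpha\nu)\ge0$. By (9) and the choice of $b$, we have $\mathbb E[\Psi'+\mathcal P]\le\Psi+\eta^2/\nu$. Initially $\mathbb E\Psi\le V_0+T\eta^2/\nu$, since $\alpha\ge1/T$.

Sum over the executed phases among the first $k$, and let $k\to\infty$. This gives (10). When $z$ is fixed, $V-W$ is constant, so the same argument applies to $W$. Bound (11) follows from $1/\alpha\le1+\nu\sigma/(L\eta)$ and $\alpha\le1/T+L\eta/(\nu\sigma)$. ∎

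**Lemma B.2.** For $0\le\beta\le\mu/(250p)$, the local phase satisfies (9) with $\nu=\delta$ and
$$\mathcal P=\sum_{j<Q}\Big[\frac{\|g_j\|^2}{16p}+\frac{\beta p}4\|z_j-x_{z_j}\|^2\Big],\qquad g_j=\nabla K_{z_j}(u_j).$$

*Proof.* Put $e_j=v_j-g_j$. By (5) and (7), $W(u_{j+1},z_j)\le\|g_j\|^2/(2\mu)+2\|e_j\|^2/p$. Then (5) and (8) give
$$V_{j+1}\le V_j-\frac{\|g_j\|^2}{8p}-\frac{\beta p}4\|z_j-x_{z_j}\|^2+\frac{3\|e_j\|^2}p.$$
Let $\Sigma=\sum_{j<Q}\mathbb E\|u_{j+1}-u_j\|^2$. Since $p^2\|u_{j+1}-u_j\|^2\le2\|g_j\|^2+2\|e_j\|^2$, summation yields
$$\mathbb E[V_Q+\mathcal P]+\frac p{32}\Sigma\le V_0+\frac4p\sum_{j<Q}\mathbb E\|e_j\|^2.$$
The error $e_j$ is the sum of $e_0$, the drift $\nabla(f_1-F)(u_j)-\nabla(f_1-F)(u_0)$, and a martingale with second moment at most $L^2\Sigma/Q$. Hence
$$\sum_{j<Q}\mathbb E\|e_j\|^2\le3Q\|e_0\|^2+3(\delta^2Q^2+L^2)\Sigma\le3Q\|e_0\|^2+15L^2\Sigma.$$
It follows that $\mathbb E[V_Q+\mathcal P]+p\Sigma/64\le V_0+12Q\|e_0\|^2/p$. Finish with $\mathbb E\|u_Q-u_0\|^2\le Q\Sigma$ and $Q\le2L/\delta$. ∎

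**Lemma B.3.** Refine keeps $z$ fixed and uses $O(R_0)$ rounds and $O(S_0)$ samples. If it starts with $W=W_0$, its output satisfies
$$\mathbb E\|\nabla K_z(u)\|^2\le\frac{LW_0+C\varepsilon^2}{\kappa^2},\qquad\mathbb EW\le\frac{LW_0+C\varepsilon^2}{2\kappa L}.$$

*Proof.* Since $Q\ge L/\delta'$, Lemmas B.1 and B.2 show that one stage gives
$$\mathbb E\|\nabla K_z\|^2\le\frac{16p}{TQ}\Big(W_0+\frac{2T\eta^2}{\delta'}\Big)\le\mu W_0+C\eta^2.$$
By (7), $k$ stages give $2^{1-k}\mu W_0+2C\eta^2$. This proves the first bound, and (7) gives the second. A stage uses $O(\delta'/\mu)$ rounds and $O(TQ^2+B+Tb)$ samples. By (11), the latter is $O(\kappa^2+\kappa^2\sigma^2/(N\varepsilon^2))$. ∎

### B.2 Proof of Theorem 3.4

It suffices to prove $\mathbb E\|\nabla\Phi(x)\|^2=O(\varepsilon^2)$ for input accuracy $\varepsilon$. Raising $\delta$ as in FedLoc does not increase the order of either claimed bound.

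*Step 1.* Lemma A.1 gives $\|\nabla_xF(u_{\rm in})\|^2\le8\kappa L\Delta$. Hence $W(u_{\rm in},x_{\rm in})\le2\kappa\Delta$. Also $P(x_{\rm in})-\inf\Phi\le\Delta$. After Refine, $\mathbb EV=O(\Delta)$.

*Step 2.* By (7), $\mathcal P\ge\frac\beta4\sum_j\mathcal G(u_j,z_j)$. The right side of (10) has expectation $O(\Delta)$, and $\beta TQ\ge cL\Delta/\varepsilon^2$. So the returned pair satisfies
$$\mathbb E\mathcal G=O(\varepsilon^2/L). \tag{12}$$
This step uses $O(T)$ rounds. By (11), its sample cost is $O(TQ^2+B+Tb)=O(S^*+\kappa L^2\Delta/(\delta\varepsilon^2)+S_0)$.

*Step 3.* At the final point, let $g=\nabla K_z(u)$. Lemma A.1 gives
$$\|\nabla\Phi(x)\|\le\|g_x\|+\kappa\|g_y\|+p\|x-x_z\|+p\|x_z-z\|.$$
Each term has second moment $O(\varepsilon^2)$, by (12), Lemma B.3 and (7). ∎

## C FedAcc in the NC-PL Setting

The input accuracy is a small constant multiple of the target accuracy, and $G_1=O(\sqrt q\,\eta)$. Under the hypothesis of Theorem 3.6, we may therefore assume
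$$G\ge8002\,q^{3/2}G_1. \tag{13}$$

### C.1 Important Conclusions

Fix the input of a counted phase, so that $\|v\|\le G_1$. With $e=v-\nabla K_z(u_0)$, we can write
$$H(u)=K_z(u)+\langle e,u\rangle-\lambda\|y-y_0\|^2.$$
Both $H$ and the functions $S_k$ are admissible, because $L+2\lambda+\gamma\le35L\le p/8$.

In Lemmas C.1 and C.2, assume $\|e\|<\sqrt q\,\|v\|$. Let $\mathcal Z$ be the product of the balls of radius $r=4000\sqrt q\,\|v\|/\lambda$ about $x_0$ and $y_0$. On $\mathcal Z$, (13) gives
$$\|\nabla_yF\|\le\|v\|+\|e\|+2Lr\le G.$$
So $H$ is $\lambda$-strongly concave in $y$ on $\mathcal Z$. By Lemma A.3, it has a stationary point $u^*$ with $D:=\|u^*-u_0\|\le\|v\|/\lambda$. Define
$$\hat u=\Big(x-\frac{\nabla_xH(u)}{4\gamma},\,y\Big),\qquad\tilde M(u)=-H(u)+\frac{\|\nabla_xH(u)\|^2}{8\gamma}.$$
Since $p\ge10\gamma$, we have $\tilde M\ge M_H+\|\nabla_xH\|^2/(40\gamma)$. Also $\tilde M(u^*)=M_H(u^*)$.

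**Lemma C.1.** For $u,u'\in\mathcal Z$, we have $\tilde M(u)-\tilde M(u')\le\langle\nabla H(u),\hat u'-\hat u\rangle$.

*Proof.* Let $g,g'$ be the gradients at $u,u'$. Passing through $(x,y')$, concavity in $y$ and $4\gamma$-strong convexity in $x$ give
$$H(u)-H(u')\ge-\langle g_y,y'-y\rangle+\langle g'_x,x-x'\rangle+2\gamma\|x-x'\|^2.$$
Thus the right side of the claim minus its left side is at least $2\gamma\|x'-x-(g'_x-g_x)/(4\gamma)\|^2\ge0$. ∎

**Lemma C.2.** On the event (2), $u_n\in\mathcal Z$ and $M_H(u_n)-M_H(u^*)\le\lambda D^2/8$.

*Proof.* Put $D'=\sqrt{\gamma/\lambda}\,D\ge4D$ and $\tau=\lambda D/288$. By (2), server estimates at points within $18D'$ of $u_0$ have error at most $\tau$. Define
$$\mathcal L_k=A_k[\tilde M(u_k)-\tilde M(u^*)]+\tfrac12\|w_k-u^*\|^2.$$
We prove by induction that $\|u_k-u_0\|\le18D'$ and $\mathcal L_k\le D^2$. The first bound implies $u_k\in\mathcal Z$. Initially $\mathcal L_0=D^2/2$.

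*The center.* The induction hypothesis gives $\|w_{k-1}-u^*\|\le2D$. For $k\ge2$ it also gives $\tilde M(u_{k-1})-\tilde M(u^*)\le8\gamma D^2$. By (6) and the comparison of $\tilde M$ with $M_H$,
$$\|u_{k-1}-u^*\|\le4D',\qquad\|\hat u_{k-1}-u_{k-1}\|\le5D.$$
Since $\|s_{k-1}-\hat u_{k-1}\|\le\tau/(4\gamma)$, we obtain $\|a_k-u^*\|\le6D'$. This also holds for $a_1=u_0$. In particular, $h_k$ has error at most $\tau$, and
$$\|\nabla S_k(u)-\nabla H(u)+\gamma(u-a_k)\|\le\delta\|u-a_k\|+\tau. \tag{14}$$

*The local solve.* The function $S_k$ differs from $H-\frac\gamma2\|\cdot-a_k\|^2$ by a $\delta$-smooth function. It is therefore $\gamma/2$-strongly concave in $y$ on $\mathcal Z$. By (14), $\|\nabla S_k(u^*)\|\le7\gamma D'$. Lemma A.3 gives a stationary point $\bar u$ within $14D'$ of $u^*$. Put $d=\|\bar u-a_k\|\le20D'$.

When the stopping test fails, the local error is at most $\|t\|/8$, and hence at most $\|\nabla S_k(o)\|/7$. By (5), the step decreases $M_{S_k}$ by at least $\|\nabla S_k(o)\|^2/(5p)$. By (4), the initial merit gap is at most $2pd^2$. As long as the iterates $o_j$ lie in $\mathcal Z$, (6) therefore gives
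$$\frac\gamma4\|o_j-\bar u\|^2\le2pd^2\Big(1-\frac\gamma{5p}\Big)^j.$$
A step has length at most $2\|o_j-\bar u\|$. So the next iterate is within $3\sqrt{8p/\gamma}\,d+15D'<r$ of $u_0$, and all iterates stay in $\mathcal Z$.

Once $\|o_j-\bar u\|\le\delta d/(8p)$, we have $\|o_j-a_k\|\ge d/2$ and $\|t\|\le(\frac9{32}+\frac1{16})\delta\|o_j-a_k\|$. Thus the test succeeds within the permitted number of steps. At that point,
$$\|\nabla S_k(u_k)\|\le\delta\|u_k-a_k\|. \tag{15}$$
By (6), $\frac\gamma2\|u_k-\bar u\|\le\frac\gamma{16}(\|u_k-\bar u\|+d)$. Hence $\|u_k-\bar u\|\le d/7$ and $\|u_k-u_0\|\le18D'$.

*The potential.* Let $g=\nabla H(u_k)$, so that $\|\tilde g_k-g\|\le\tau$. By (14) and (15), $\|g-\gamma(u_k-a_k)\|\le\frac17\|g\|+\frac87\tau$. Therefore
$$\gamma\langle g,\hat u_k-a_k\rangle\ge\tfrac12\|g\|^2-\tfrac87\tau\|g\|.$$
Apply Lemma C.1 at $u=u_k$, with $u'=u_{k-1}$ and $u'=u^*$, using weights $A_{k-1}$ and $\theta_k$. The first term of $\mathcal L$ increases by at most
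$$-A_k\langle g,\hat u_k-a_k\rangle+\theta_k\langle g,u^*-w_{k-1}\rangle+\frac{A_k\tau\|g\|}{4\gamma}.$$
Since $\theta_k^2\le A_k/(4\gamma)$, the second term increases by at most
$$\theta_k\langle g,w_{k-1}-u^*\rangle+2\theta_k\tau D+\frac{A_k}{4\gamma}(\|g\|^2+\tau^2).$$
Adding these bounds gives
$$\mathcal L_k-\mathcal L_{k-1}\le\frac{A_k}\gamma\Big[-\frac14\|g\|^2+\frac32\tau\|g\|+\frac14\tau^2\Big]+2\theta_k\tau D\le\frac{3A_k\tau^2}\gamma+2\theta_k\tau D.$$
We have $A_k/\gamma\le8A_n\theta_k$. Also $A_n\le24/\lambda$, so $A_n\tau\le D/12$. The increment is thus at most $4\theta_k\tau D$. Summing gives $\mathcal L_k\le D^2/2+D^2/3\le D^2$, which completes the induction.

The lemma follows from $M_H\le\tilde M$ and $A_n\ge8/\lambda$. ∎

The next lemma places no restriction on $e$.

**Lemma C.3.** There is an absolute constant $c_*\in(0,1]$ such that every counted phase satisfies
$$\mathbb E\big[W(u',z)+c_*\lambda\|u'-u_0\|^2\big]\le\Big(1-\frac{c_*\mu}\lambda\Big)W(u_0,z)+\frac{\|e\|^2}{c_*\lambda}.$$

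*Proof.* Omit $z$ from the notation, and put $X=W(u')-W(u_0)+\frac\lambda{18}\|u'-u_0\|^2$. The last step of Algorithm 3 and (4) give, on every outcome,
$$X\le C(q\|v\|^2+\|e\|^2)/\lambda. \tag{16}$$
If $\|e\|^2\ge q\|v\|^2$, then (16) and (7) bound both $X$ and $\frac\mu\lambda W(u_0)$ by $C\|e\|^2/\lambda$. The claim follows in this case.

Otherwise Lemma C.2 applies. Let $\mathcal E=M_H(u_0)-M_H(u^*)\ge\lambda D^2/2$. Expanding the merit functions shows that
$$M_H(u)-M_H(u_0)=W(u)-W(u_0)+\lambda\|y-y_0\|^2+\mathrm{err}(u), \tag{17}$$
where
$$\mathrm{err}(u)=-\langle e,u-u_0\rangle+\tfrac2p\langle e_x,\nabla_xK_z(u)-\nabla_xK_z(u_0)\rangle,\qquad|\mathrm{err}(u)|\le4\|e\|\|u-u_0\|.$$

On the event (2), Lemma C.2 and (6) give $\|u_n-u_0\|\le3D/2$, so $u'=u_n$. They also give $M_H(u_n)-M_H(u_0)\le-\frac34\mathcal E$. By (17),
$$X\le-\tfrac34\mathcal E+6\|e\|D+\tfrac\lambda8D^2\le-\tfrac14\mathcal E+72\|e\|^2/\lambda.$$
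Off this event, use $\|v\|\le9pD/8$ in (16) to get $X\le C(q^3\mathcal E+\|e\|^2/\lambda)$. With $\pi=cq^{-3}$ and $c$ small enough,
$$\mathbb EX\le-\mathcal E/8+C\|e\|^2/\lambda.$$

It remains to compare $\mathcal E$ with $W(u_0)$. Stationarity of $u^*$ gives $\|\nabla K_z(u^*)\|\le\|e\|+2\lambda D$. By (17) and (7),
$$W(u_0)\le W(u^*)+\mathcal E+\lambda D^2+4\|e\|D\le C\frac\lambda\mu\Big(\mathcal E+\frac{\|e\|^2}\lambda\Big).$$
The last two displays prove the claim. None of the constants depends on $G_1$, so defining $G_1$ through $c_*$ is not circular. ∎

### C.2 Proof of Theorem 3.6

For a counted phase, combine Lemma C.3 with (8). Since $(1+61\beta)(1-122\beta)\le1-61\beta$, inequality (9) holds with $\nu=c_*\lambda/2$ and $\mathcal P=\frac\beta4\mathcal G(u_0,z)$.

For an uncounted phase, (5) gives
$$V'+\nu\|u'-u_0\|^2\le V-\frac{\|v\|^2}{16p}+\frac{3\|e\|^2}p.$$
Since $\|v\|>G_1$, inequality (9) holds with $\mathcal P=2\eta^2/\nu$.

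As in Section B.2, the main stage starts with $\mathbb EV=O(\Delta)$. Also $T\eta^2/\nu=\Theta(\Delta)$. Lemma B.1 gives $\mathbb EU=O(T)$, and the returned pair has $\mathbb E\mathcal G=O(\Delta/(\beta T))=O(\varepsilon^2/L)$. This is (12), so Step 3 of Section B.2 proves stationarity.

A phase uses $O(n)=O(\sqrt{\delta/\lambda})$ rounds. The main stage therefore uses $O(Tn)=O(R^*)$ rounds in expectation. By Lemma A.5 and a union bound, (2) costs $\tilde O(q^3)$ samples per inner iteration. By (11), maintaining $m$ costs $O(S^*+S_0+Tq^2)$ samples in expectation. Adding the two calls to Refine completes the proof. ∎

## D Lower Bound

Auxiliary notation in this section is independent of Appendices A–C.

### D.1 Important Conclusions

Suppose $F$ is a sum of terms, of which $M$ are designated as *checkpoints*. Call $F$ an *$M$-chain* if there are coordinate sets $U_1\subseteq\dots\subseteq U_M$ with the following property. At every point supported in $U_t$, every term except checkpoint $t$ has its gradient supported in $U_t$.

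Split the clients into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Give the odd checkpoints to one group and the even ones to the other, with weight $N/(\text{group size})\le3$. Give every other term to all clients. The resulting $f_i$ average to $F$.

**Lemma D.1.** After $R<M$ rounds, the output of a zero-respecting algorithm is supported in $U_{R+1}$.

*Proof.* Suppose all coordinates known at the start of a round lie in $U_t$. A client without checkpoint $t$ stays in $U_t$. A client with checkpoint $t$ lacks checkpoint $t+1$, so it stays in $U_{t+1}$. ∎

Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/4,\infty)$. Let $\psi(t)=\int_{-\infty}^t(1-|s|)_+\,ds$. For $x\in\mathbb R^T$, put $s_1=1$ and $s_i=\phi(x_{i-1})$ for $i\ge2$. With $x_-=\max\{-x,0\}$, define
$$\bar\Phi(x)=\tfrac12\|x_-\|^2-\sum_{i=1}^Ts_i^2\psi(x_i).$$
Then $\bar\Phi\ge-T$, and all its partial derivatives are nonpositive. At the first index with $x_i<1/4$ we have $s_i=1$, so $-\partial_i\bar\Phi\ge\psi'(x_i)+(x_i)_-\ge3/4$. Thus
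$$x_T<1/4\quad\Longrightarrow\quad\|\nabla\bar\Phi(x)\|\ge3/4. \tag{18}$$

A *block* is a vector $w\in\mathbb R^{3m}$ with norm $|w|^2=\frac1m\sum_kw_k^2$. Block gradients refer to this norm. Let $A(w)$ and $B(w)$ be the means of the first and last $m$ entries, so that $|\nabla A|=|\nabla B|=1$. Let $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise. Define
$$\Pi(w)=\frac1{2m}\sum_k\operatorname{dist}(w_k,[0,2])^2+\frac1m\sum_{k<3m}h\big(m(w_{k+1}-w_k)\big).$$
We call the terms that couple neighboring entries *springs*.

**Lemma D.2.** With $\operatorname{osc}(w)=\max_kw_k-\min_kw_k$,
$$\min\{\operatorname{osc}(w),3\}^2\le6\Pi(w),\qquad\Pi(w)\le36|\nabla\Pi(w)|^2.$$

*Proof.* By Jensen's inequality, the spring sum is at least $3h(\operatorname{osc}(w)/3)$. This proves the first bound. Let $\bar w$ be $w$ clipped to $[0,2]$. Then
$$|w-\bar w_1\mathbf 1|^2\le2|w-\bar w|^2+6\operatorname{osc}(\bar w)^2\le36\Pi(w).$$
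Since $\Pi$ is convex and vanishes at $\bar w_1\mathbf 1$, we get $\Pi(w)\le6|\nabla\Pi(w)|\sqrt{\Pi(w)}$. ∎

For $s\in[0,1]$, weights $c_j\in[1,2]$ and blocks $w^1,\dots,w^{2n}$, write $A_j=A(w^j)$ and $B_j=B(w^j)$. Define
$$E=\sum_{j=1}^{2n}c_js^2\phi(B_{j-1}/s)\psi(A_j/s)-\Lambda\sum_{j=1}^{2n}\Pi(w^j).$$
The terms of the first sum are *links*, and their $\phi$-factors are *gates*. The first gate is defined to be $1$. All links are defined to be $0$ when $s=0$.

**Lemma D.3.** For a sufficiently large absolute constant $\Lambda$, we have $\max_wE=s^2\sum_jc_j$ and
$$\max_wE-E\le Cn\sum_j|\nabla_{w^j}E|^2.$$

*Proof.* The maximum is attained when all entries equal $1$. Write
$$\nabla_{w^j}E=\alpha_j\nabla A+\beta_j\nabla B-\Lambda\nabla\Pi(w^j),$$
where $0\le\alpha_j,\beta_j\le Cs$ with $C$ independent of $\Lambda$. Let $\Gamma_j$ be the norm of this gradient, and $\Gamma^2=\sum_j\Gamma_j^2$. Lemma D.2 gives
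$$\Pi(w^j)\le36(\Gamma_j+\alpha_j+\beta_j)^2/\Lambda^2. \tag{19}$$
If $\Gamma\ge s/4$, the gap is at most $C(ns^2+\Gamma^2)=O(n\Gamma^2)$.

Suppose $\Gamma<s/4$. For large $\Lambda$, (19) gives $\Pi(w^j)\le s^2/384$. Each block then has oscillation at most $s/8$ and an entry within $s/8$ of $[0,2]$. So all entries are at least $-s/4$.

If an entry of $w^j$ exceeds $2$, then all its entries exceed $s$, and $\alpha_j=\beta_j=0$. Otherwise $\langle\nabla\Pi(w^j),\mathbf 1\rangle\le0$, and pairing the block gradient with $\mathbf 1$ gives $\alpha_j+\beta_j\le\sqrt3\,\Gamma_j$. In both cases,
$$\alpha_j+\beta_j\le2\Gamma_j<s/2.$$

If gate $j$ equals $1$, then $\alpha_j=c_js\psi'(A_j/s)<s/2$ forces $A_j>s/2$. Hence $B_j\ge s/4$, and gate $j+1$ equals $1$. By induction, all gates equal $1$ and all $A_j>s/2$. The deficit of link $j$ is then $c_js^2\psi'(A_j/s)^2/2\le2\Gamma_j^2$. By (19), $\Lambda\Pi(w^j)=O(\Gamma_j^2)$ as well. The gap is therefore $O(\Gamma^2)$. ∎

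### D.2 Proof of Theorem 3.9

In each of three cases we build an $M$-chain with $M=\Omega(R^*)$, such that $\|\nabla\Phi\|\ge2\varepsilon$ at all points supported in $U_M$. By Lemma D.1, a successful algorithm then uses at least $M$ rounds with probability at least $3/4$. Below, $K$ is a large absolute constant, and $c_0>0$ is small relative to $1/K$. The constants in the theorem are chosen after these two.

**Case 1: $\min\{\delta,\lambda\}\ge C\mu$.** For $i\le T$, let $E_i$ be a copy of $E$ with its own blocks and $s=s_i$. Take $c_j=1$ for $j\le n$ and $c_j=2-\psi(x_i)$ for $j>n$. With dual variable $y=w/\sqrt{mn}$, set
$$\bar F(x,y)=\tfrac12\|x_-\|^2+\sum_{i=1}^T\big(E_i/n-3s_i^2\big).$$
By Lemma D.3, its value function is $\bar\Phi$, and it is $1/(Kn)$-PL in $y$. The two initial gaps sum to at most $4T$.

*Smoothness.* Let $\chi(t)=\phi(t_1)\psi(t_2)$. The second derivatives of $(s,a)\mapsto s^2\chi(a/s)$ are, almost everywhere,
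$$\nabla^2\chi,\qquad\nabla\chi-\nabla^2\chi\,t,\qquad2\chi-2\langle t,\nabla\chi\rangle+\langle t,\nabla^2\chi\,t\rangle,\qquad t=a/s.$$
They are bounded because $\phi'$ and $\psi'$ have compact support. The value is $O(s^2)$ and the gradient is $O(s)$, so the gradient extends in a Lipschitz way to $s=0$. The same holds for the first link. Each link is thus $O(1)$-smooth in $(x_{i-1},x_i,B_{j-1},A_j)$.

Links have weight $1/n$, and $\|y\|^2=\frac1n\sum_{\rm blocks}|w|^2$. So the terms other than springs have a $K$-smooth sum. The spring terms of $\bar F$ are concave. Any combination of them with coefficients in $[-3,3]$ is $Km^2$-smooth. Its gradient has $6mnT$ entries of size $O(\sqrt{m/n})$, and hence squared norm at most $KTm^2$.

*Chain property.* Order the coordinates as the blocks of $E_1$, then $x_1$, then the blocks of $E_2$, and so on. The checkpoints are the springs $(k,k+1)$ with $m\le k\le2m$ in the first $n$ blocks of each $E_i$. The set $U_t$ consists of all coordinates up to the left endpoint of checkpoint $t$.

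At a point supported in $U_t$, the current link and all earlier links depend only on coordinates in $U_t$. Every later link has $B_{j-1}=0$ or $s_i=0$, so its gradient vanishes. Apart from checkpoint $t$, the remaining terms also have zero derivative outside $U_t$. Thus $\bar F$ is a chain with $M=Tn(m+1)$, and $U_M$ omits $x_T$.

*Scaling.* Set $L'=c_0L$, $\ell=c_0\min\{\delta,\lambda\}$, and
$$n=\Big\lfloor\frac\ell{K\mu}\Big\rfloor,\quad m=\Big\lfloor\sqrt{\frac{c_0\delta}\ell}\Big\rfloor,\quad r=\frac{8\varepsilon}{\sqrt{\ell L'}},\quad T=\Big\lfloor\frac\Delta{4\ell r^2}\Big\rfloor,$$
$$F(x,y)=\ell r^2\,\bar F\big(\sqrt{L'/\ell}\;x/r,\ y/r\big). \tag{20}$$
The hypotheses ensure $n,m,T\ge1$. The instance has the following properties.

- Its PL constant is at least $\ell/(Kn)\ge\mu$, and its initial gaps sum to at most $\Delta$.
- Its upward dual curvature is at most $K\ell\le\lambda$.
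- Each $f_i$ has smoothness constant at most $KL'+K\ell m^2\le L$.
- Each $f_i-F$ has smoothness constant at most $K\ell m^2\le\delta$, and squared gradient norm at most $K\ell^2r^2Tm^2\le\delta\Delta$.

By (18), $x_T=0$ implies $\|\nabla\Phi\|\ge2\varepsilon$. Finally, $M=\Omega(\kappa\Delta\sqrt{\delta\ell}/\varepsilon^2)=\Omega(R^*)$.

**Case 2: $\lambda<C\mu\le\delta$.** For a block $w$, let
$$Z(w)=m\sum_{k<3m}(w_{k+1}-w_k)^2,\qquad\varrho=\sup_{Z(w)>0}\frac{(B-A)^2}Z.$$
The summands of $Z$ are now the springs. Since $\operatorname{osc}(w)^2\le3Z$, we have $\varrho\le3$ and $|w|^2\le18(A^2+Z)$. The mean $A$ and the successive differences are independent coordinates of $w$. Therefore
$$\max_w\big\{aA-a'B-\tfrac12(A^2+Z)\big\}=\tfrac12(a-a')^2+\tfrac\varrho2a'^2.$$

Use primal variables $x,x'\in\mathbb R^T$, with $x'_0=1$, and one block $w^i$ for each $i$. With $y=w/\sqrt m$, define
$$\bar F=\tfrac12\|x_-\|^2+\sum_{i=1}^T\Big[-\phi(x'_{i-1})^2\psi(x_i)+x_iA_i-x'_iB_i-\tfrac12\big(A_i^2+Z(w^i)\big)-\tfrac\varrho2x_i'^2\Big].$$
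This function is $1/18$-strongly concave in $y$ and has a constant dual Hessian. The smoothness bounds of Case 1 hold. Its value function is
$$\tfrac12\|x_-\|^2+\sum_i\big[\tfrac12(x_i-x_i')^2-\phi(x'_{i-1})^2\psi(x_i)\big],$$
and the initial gaps sum to at most $T$.

Suppose $x'_T=0$, and take the first $i$ with $x'_i<1/4$. If $x_i>1/2$, the derivative of the value function in $x'_i$ is at most $-1/4$. Otherwise its derivatives in $x_i$ and $x'_i$ sum to at most $-1/2$. In both cases the gradient norm is at least $1/4$.

Order the coordinates as $x_1,w^1,x'_1,x_2,\dots$, and choose the checkpoints in each block as in Case 1. This gives a chain with $M=T(m+1)$, whose last set omits $x'_T$. Apply (20) with $\ell=18\mu$ and the same formulas for $m,r,T$. The instance is $\mu$-strongly concave, and the smoothness, gap and stationarity bounds follow as before. Here $M=\Omega(L\Delta\varepsilon^{-2}\sqrt{\delta/\mu})=\Omega(R^*)$.

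**Case 3: $\delta<C\mu$.** Set $\ell=c_0\min\{\delta,\mu\}$, $a=\sqrt\kappa/4$, $r=8\varepsilon/(a\ell)$ and $T=\lfloor\Delta/(2\ell r^2)\rfloor$. Define
$$g(y)=\ell r^2\bar\Phi(y/r),\qquad F(x,y)=g(y)-\mu\|y-ax\|^2.$$
The checkpoints are the $T$ terms of $g$ that contain $\psi$, and $U_t=\{x_i,y_i:i<t\}$. This is a $T$-chain.

Since $g$ is $K\ell$-smooth, $F$ is $\mu$-strongly concave in $y$. Each $f_i$ has smoothness constant at most $2\mu+L/8+K\ell\le L$. Each $f_i-F$ has smoothness constant at most $K\ell\le\delta$, and squared gradient norm at most $K\ell^2r^2T\le\delta\Delta$.

We have $\Phi(x)\ge g(ax)\ge-\ell r^2T$, $\Phi(0)\le0$ and $F(0,0)=-\ell r^2/2$. So the initial gaps sum to at most $\Delta$.

The maximizer $y^*$ satisfies $\nabla g(y^*)=2\mu(y^*-ax)$ and $\nabla\Phi(x)=a\nabla g(y^*)$. If $x_T=0$, then $2\mu y^*_T=\partial_Tg(y^*)\le0$. By (18), $\|\nabla\Phi(x)\|\ge\frac34a\ell r\ge2\varepsilon$. Finally, $M=T=\Omega(\kappa\delta\Delta/\varepsilon^2)=\Omega(R^*)$.

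If $\lambda\ge C\mu$, only Cases 1 and 3 occur, and both have bounded heterogeneity. If $\lambda=\mu$, only Cases 2 and 3 occur, and both are strongly concave. Case 2 has a constant dual Hessian. This proves the two additional statements. ∎
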